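# The worst WCFS model: A fourth-moment threshold for finite-skip queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work-conserving finite-skip (WCFS) queues are known to have mean response time within an additive constant of the M/G/1/FCFS, provided that expected remaining sizes are bounded. This assumption excludes every heavy tail. If the scheduler knows job sizes, it excludes every unbounded distribution. We ask how much worse than the M/G/1/FCFS a WCFS model can be without it.

Fix a job size distribution $S$ with finite variance, a front size of at least 2, and a minimum service rate in $(0,1)$. We prove that the loss is bounded over all models and loads if and only if $\int_0^\infty x\sqrt{P(S>x)}\,dx<\infty$, which is slightly more than a finite fourth moment. Under a regularity condition on the tail, we find the worst-case loss in heavy traffic up to constant factors. For Pareto tails of index $\alpha>2$, it has phase transitions at $\alpha=4$ and $\alpha=5/2$. The integral condition also bounds the excess work of the M/G/k over the M/G/1, uniformly over loads and over non-idling policies that restart when the system empties.

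## 1 Introduction

Here are three queues that serve only their oldest few jobs:

- **Heavy-tailed M/G/k:** Service is FCFS and job sizes are Pareto.
- **Windowed SRPT:** Sizes are exponential, and $k$ servers work on the $k$ shortest of the $n$ oldest jobs.
- **Speed scaling with priorities:** One server chooses between the two oldest jobs by priority, and slows down when only one job is present.

All three belong to the WCFS class of Grosof, Harchol-Balter and Scheller-Wolf [1]. Those authors study the difference
$$\Delta^\pi(\rho)=E[T^\pi]-\frac{\lambda E[S^2]}{2(1-\rho)}$$
between the mean response time of a model $\pi$ and the mean queueing time of the M/G/1/FCFS. They bound it by a constant whenever a job's expected remaining size is bounded over all of its states. Their theorem covers neither of the first two examples. This leads to our question:

> *For a given job size distribution, how bad is the worst WCFS model?*

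One might expect a finite second moment to keep the loss bounded, since the M/G/1 formula involves nothing more. In fact, even a finite fourth moment is not quite enough.

**Theorem 1 (informal).** *For $E[S^2]<\infty$, the difference $\Delta^\pi$ is bounded above for every WCFS model if and only if $\int_0^\infty x\sqrt{P(S>x)}\,dx<\infty$.*

The intuition is as follows. Near $\rho=1$, a busy period contains a job larger than $x$ with probability of order $\sqrt{P(S>x)}$. A scheduler can skip this job until nothing else is left, and then serve it slowly. This wastes capacity of order $x$, and the resulting backlog persists for order $x$ further busy periods. Each doubling of size therefore costs about $x^2\sqrt{P(S>x)}$.

Skipping a large job also helps every job that overtakes it. To do net harm, a scheduler must skip only when the queue is about to empty, although it cannot see the queue. We show that a static priority rule can do this, and we determine how the two effects balance.

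Our contributions are these:

- We construct the *shield models*, which attain the worst case (Section 3).
- We prove the threshold above, and find the order of the worst-case loss for regular tails (Theorems 1 and 2).
- Assuming slightly more than two moments, we find the order of the worst-case excess work, with no finite-skip assumption (Theorem 3).
- We compute both rates for Pareto tails, where they differ (Section 6).

## 2 The WCFS Framework and Its Worst Case

### 2.1 Models

Jobs arrive in a Poisson process of rate $\lambda$. Each has an i.i.d. *type*, consisting of a size $S>0$ and a class. The scheduler sees the class, which may carry any information about the size. We fix the law of $S$ and regard the classes as part of the model. Throughout,
$$E[S^2]<\infty,\qquad \rho=\lambda E[S]<1,\qquad \varepsilon=1-\rho,\qquad \bar F(x)=P(S>x).$$

Let $N$ be the number of jobs present and $B\le 1$ their total service rate. Fix $n\ge2$ and $0<b<1$.

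- A model is in $\mathrm{WC}(n,b)$ if $B=1$ whenever $N\ge n$, and $B\ge b$ whenever $N\ge1$. Its policy must not anticipate arrivals and must start afresh when the system empties. This includes the M/G/k under any such non-idling policy, with $n=k$ and $b=1/k$.
- The *front* consists of the $n$ oldest jobs, or all jobs if there are fewer. A model in $\mathrm{WC}(n,b)$ is in $\mathrm{WCFS}(n,b)$ if it serves only the front, at rates determined by the classes and ages of the jobs there.

The second definition is that of [1]. Note that $\mathrm{WCFS}(2,b)\subseteq \mathrm{WCFS}(n,b)$.

The letters $c,C$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on $n$, $b$ and the law of $S$.

### 2.2 Tail conditions

Our growth rates use two conditions:

- **(T1)** $\int_0^\infty\sqrt{\bar F(x)}\,dx<\infty$.
- **(T2)** For some $\delta>0$ and $x_0$, we have $\bar F(ux)\le Cu^{-2-\delta}\bar F(x)$ for all $u\ge1$ and $x\ge x_0$.

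Condition (T1) holds if $S$ has a finite moment of some order above 2. In particular, (T2) implies (T1).

### 2.3 Work, cycles, response time

Couple the model to a rate-1 M/G/1 with the same arrivals, both starting empty. Let $W$ and $W^1$ be their workloads, and call $Z=W-W^1\ge0$ the *excess work*.

The terms *busy period* and *idle time* always refer to this M/G/1. Busy periods occur at rate $\lambda\varepsilon$ and have mean length $E[S]/\varepsilon$. The process $Z$ is continuous. It increases at rate $1-B$ during busy periods and decreases at rate $B$ during idle time.

A *cycle* runs from one emptying of the model to the next. Every busy period lies within one cycle. Cycles are i.i.d., and Lemma 2 will show that they have finite mean. Stationary means are therefore long-run averages.

A job's response time is $T=T_Q+T_F$, its time before and after entering the front. Let $H$ be the remaining work of earlier jobs at the moment it enters the front.

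## 3 Shield Models

### 3.1 Definition

Fix $s_0$ with $P(S\le s_0)\ge1/2$, and fix $j_0$ with $2^{j_0}\ge\max(2,s_0)$. Under (T2), also take $2^{j_0}\ge x_0$. Let $D_j$ be the set of jobs with size in $(2^j,2^{j+1}]$, and let $f_j$ be its probability.

A shield model has two parameters: a set $J$ of integers $j\ge j_0$, and a nonincreasing sequence $(q_j)_{j\in J}$ with $0\le q_j\le4^{-j}$. Using an independent uniform label on each job, choose decreasing sets $A_j$, $j\in J$, of jobs with size at most $s_0$, such that $A_j$ has probability $q_j$. We call these jobs *shields*.

A job's class is its *rank*:

- A job in $D_j$ with $j\in J$ has rank $j$.
- A shield has rank $j+\frac12$, where $j$ is the largest index for which it lies in $A_j$.
- Every other job has rank 0.

Of the two oldest jobs, the one with lower rank is served at rate 1. On a tie, the newer one is served. A job that is alone is served at rate $b$.

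The purpose of a shield is to end the skipping of large jobs. In a long cycle, a shield of high rank eventually arrives and is skipped in their place. Overtaking a shield gains almost nothing, because it is small.

### 3.2 A shield model is a WCFS model

Only the two oldest jobs are served, and only their classes are used. The total rate is 1 with two or more jobs and $b$ with one. Hence the model is in $\mathrm{WCFS}(2,b)$.

### 3.3 The record holder

Among the jobs that have arrived in the current cycle, call the earliest one of highest rank the *record holder*. It is served only when alone. It is therefore present until it loses the record or the cycle ends, and any lone job is the record holder.

Suppose job $i$ arrives to a nonempty system. The record holder that it finds receives no service before $i$ enters the front. At that moment, it is the only earlier job remaining. By PASTA,
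$$E[H]\le E[\text{size of the record holder}],\tag{1}$$
where the size is 0 in an empty system.

## 4 Prior Work

### 4.1 Finite-skip models

The closest result is that of [1]:
$$\Delta^\pi\le(n-1)\,\mathrm{rem}_{\sup}+nE[S]/b,$$
where $\mathrm{rem}_{\sup}$ is the supremum of expected remaining size over classes and ages. That paper also proves a lower bound. Finite $\mathrm{rem}_{\sup}$ forces an exponential tail, and with known sizes it forces bounded support.

Grosof, Hong, Harchol-Balter and Scheller-Wolf [2] obtain additive accuracy for finite-skip models that are not work conserving, with phase-type durations. We know of no earlier necessary condition for an additive upper bound over the WCFS class, nor of a WCFS model with finite-variance sizes whose loss is unbounded.

### 4.2 M/G/k

For FCFS, Loulou [3] bounds the excess work by $k$ times the largest job so far. Li and Goldberg [4] and Hong [5] prove bounds of order $1/(1-\rho)$ that are uniform in $k$. The former assume $2+\delta$ moments and do not give an additive comparison with the M/G/1. The latter assumes bounded expected remaining size.

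Under other policies, excess work has been studied among the jobs of sufficiently high priority, for SRPT [6] and for Gittins [7, 8]. Wang and Grosof [9] bound total work from below under every policy. Theorem 3 bounds it from above.

### 4.3 Borrowed techniques

Lemma 3 follows [1], and its work inequality is a form of the work decomposition law [7, 10]. The branching equation in Lemma 1 is classical; see Boxma [11] on the largest job in a busy period. Lemma 2 compares sums of the largest remaining sizes, as in Smith's proof of SRPT optimality [12].

## 5 Theorems and Proofs

**Theorem 1 (Threshold).** *Let $E[S^2]<\infty$.*

1. *If $\int_0^\infty x\sqrt{\bar F(x)}\,dx<\infty$, then $\Delta^\pi(\rho)\le C$ for all $\pi\in\mathrm{WCFS}(n,b)$ and all $\rho<1$.*
2. *Otherwise, there is a single shield model $\pi$, not depending on the load, with $\limsup_{\rho\to1}\Delta^\pi(\rho)=\infty$.*

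To state the growth rates, define
$$\Lambda_T(\rho)=\int_0^\infty x\min\Big\{\sqrt{\bar F(x)},\ \bar F(x)\sqrt{\tfrac x\varepsilon},\ \tfrac{\bar F(x)}{\varepsilon}\Big\}dx,$$
$$\Lambda_W(\rho)=\int_0^\infty x\min\Big\{\sqrt{\bar F(x)},\ \tfrac{\bar F(x)}{\varepsilon}\Big\}dx.$$
Both are bounded below by a positive constant.

**Theorem 2 (Worst-case response time).** *Let $1/2\le\rho<1$. Under (T1), $\Delta^\pi(\rho)\le C\Lambda_T(\rho)$ for all $\pi\in\mathrm{WCFS}(n,b)$. Under (T2), this is sharp:*
$$\sup_{\pi\in\mathrm{WCFS}(n,b)}\Delta^\pi(\rho)\ge c\,\Lambda_T(\rho).$$

**Theorem 3 (Worst-case work).** *Under (T1), $E[Z]\le C\Lambda_W(\rho)$ for all models in $\mathrm{WC}(n,b)$ and all $\rho<1$. Moreover, a single shield model has $E[Z]\ge c\Lambda_W(\rho)-C$ for all $1/2\le\rho<1$.*

### 5.1 Outline of proofs

Lemma 1 estimates the chance that a busy period contains a rare job. Lemma 2 bounds the capacity that any policy can waste before the system empties. Lemma 3 shows that $\Delta^\pi$ equals $E[Z]-E[H]$ up to a constant.

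For the upper bounds, Lemma 4 bounds $E[Z]$ one size scale at a time. Lemma 5 shows that $E[H]$ cancels the contribution of any job that was skipped for long.

For the lower bounds, Lemmas 6 and 7 estimate $E[Z]$ and $E[H]$ in a shield model. Section 5.9 chooses the parameters.

### 5.2 Lemma 1: Rare jobs in a busy period

For a set $A$ of job types, let $p(A)$ be the probability that a busy period contains a job from $A$.

**Lemma 1.**

(a) *If $A$ has probability $q$, then $p(A)\le\min\{C\sqrt q,\ q/\varepsilon\}$.*

(b) *Suppose also that $q\le x^{-2}$. Let $D$ be disjoint from $A$, have probability $f$, and contain only sizes in $(x,2x]$. Then*
$$p(A\cup D)-p(A)\ge\frac{cf}{\varepsilon+\sqrt{q+f}}.$$

*Proof.* A busy period avoids $A$ exactly when its first job and all of that job's sub-busy periods do. Thus $p=p(A)$ satisfies $1-p=E[e^{-\lambda pS};A^c]$. With $\psi(\theta)=E[e^{-\theta S}-1+\theta S]$, this reads
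$$\varepsilon p+\psi(\lambda p)=E[e^{-\lambda pS};A].\tag{2}$$
The right side is at most $q$, so $p\le q/\varepsilon$. This proves (a) for $\rho<1/2$. For $\rho\ge1/2$, also use $\psi(\theta)\ge c\theta^2$ on $[0,1/E[S]]$.

For (b), let $p'=p(A\cup D)$ and
$$h(u)=\varepsilon u+\psi(\lambda u)-E[e^{-\lambda uS};A].$$
Since $f\le E[S^2]/x^2$, part (a) gives $p'\le C\sqrt{q+f}\le C/x$. By (2), $h(p)=0$ and $h(p')=E[e^{-\lambda p'S};D]\ge cf$. For $0\le u\le p'$, Cauchy–Schwarz gives
$$h'(u)\le\varepsilon+\lambda^2E[S^2]u+\lambda\sqrt{qE[S^2]}\le C\big(\varepsilon+\sqrt{q+f}\big).$$
The mean value theorem completes the proof. ∎

Let $M$ be the largest size in a busy period. By (a), $\lambda E[M]\le1/\varepsilon$ always, and $\lambda E[M]\le C$ under (T1).

### 5.3 Lemma 2: Wasted capacity

**Lemma 2.** *Take any model in $\mathrm{WC}(n,b)$. Suppose that at a stopping time $\tau$ there are at most $n-1$ jobs, each with remaining size at most $x$. Then the conditional expectation of $\int(1-B)\,dt$, from $\tau$ until the system next empties, is at most $Kx$. Here $K$ depends only on $n$, $b$ and an upper bound on $\lambda E[M]$.*

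The difficulty is that a policy can protect a large job by spending its guaranteed rate $b$ on smaller ones. We compare it with a system that always does so.

*Proof.* **Step 1: A dominating system.** Let $V$ be the workload of a rate-1 queue that is empty at $\tau$ and receives the later arrivals. Start $n-1$ variables $G_1,\dots,G_{n-1}$ at $x$. An arrival of size $s$ replaces every $G_i$ by $\max(G_i,s)$. While $V=0$, the positive $G_i$ of smallest index decreases at rate $b$.

For $j\le n-1$, let $X_j$ be the sum of the $j$ largest remaining sizes in the model, and let $\Gamma_j=G_{n-j}+\dots+G_{n-1}$. Set $X_0=\Gamma_0=0$, $X_n=W$ and $\Gamma_n=\Gamma_{n-1}+V$. We claim that $X_j\le\Gamma_j$ for all $j$ at all times after $\tau$.

The claim holds at $\tau$. At an arrival, $X_n$ and $V$ both increase by $s$. For $j<n$, the new $X_j$ is $\max(X_j,X_{j-1}+s)$, and the new $\Gamma_j$ is at least $\max(\Gamma_j,\Gamma_{j-1}+s)$. So arrivals preserve the claim.

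Between arrivals, $d=\max_j(X_j-\Gamma_j)$ is Lipschitz. At almost every time with $d>0$, we have $d'=X_j'-\Gamma_j'$ for a maximizing index $j$. There are three cases.

- If $\Gamma_j'=0$, then $d'\le0$.
- If $\Gamma_j'=-b$, then $\Gamma_j=\Gamma_n$. Maximality of $j$ forces $X_j=W>0$. Almost everywhere on this set of times, $X_j'=-B\le-b$.
- If $\Gamma_j'=-1$, then $j=n$ and $V>0$. Maximality gives $X_n-X_{n-1}\ge V>0$. Hence $N\ge n$ and $X_n'=-1$.

In each case $d'\le0$, which proves the claim.

When $\Gamma_n$ first reaches 0, the model is therefore empty, and since $\tau$ it has done at least as much work as the queue $V$. Its wasted capacity is at most the time that $V$ has spent at 0.

Measure time by this idle clock. Each busy period of $V$ becomes an instantaneous jump $G_i\mapsto\max(G_i,M)$. These jumps occur at rate $\lambda$, with i.i.d. marks $M$. It remains to bound the expected time for all the $G_i$ to vanish.

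**Step 2: One variable.** Let $\beta(y)=\frac\lambda b\int_y^\infty P(M>u)\,du$ and $v(x)=\frac1b\int_0^xe^{\beta(y)}dy$. At $x>0$, the drift of $v(G_1)$ is
$$-bv'(x)+\lambda\int_x^\infty v'(y)P(M>y)\,dy=-e^{\beta(x)}+(e^{\beta(x)}-1)=-1.$$
By Dynkin's formula, the expected time for $G_1$ to reach 0 is at most
$$v(x)\le\frac xb\,e^{\lambda E[M]/b}.\tag{3}$$
This holds for any integrable mark distribution.

**Step 3: Induction.** Suppose that $G_1,\dots,G_m$, started from a common value $x$, all vanish within expected time $K_mx$. Put $\mu=\lambda E[M]$ and $a=1+\mu K_m$.

When they first vanish, $G_{m+1}$ is at most $x$ plus the sum of the marks so far. By Wald's identity, its mean is at most $ax$. Each later excursion of $(G_1,\dots,G_m)$ from zero has mean length at most $K_mE[M]$. The marks in such an excursion have expected sum at most $aE[M]$.

Delete these excursions from the clock. Then $G_{m+1}$ is a process of the kind in Step 2, with mean mark at most $aE[M]$. By (3), it vanishes within expected time $(ax/b)e^{a\mu/b}$. Restoring the excursions multiplies this by at most $a$. So we may take
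$$K_{m+1}=K_m+\frac{a^2}{b}e^{a\mu/b},\qquad K=K_{n-1}.\qquad∎$$

Let $L$ be the idle time in a cycle. It equals the capacity wasted in that cycle, because $Z=0$ at both ends. Applying Lemma 2 at the cycle's first arrival gives $1/\lambda\le E[L]\le1/\lambda+KE[S]$. By Wald's identity, the mean cycle length is $E[L]/\varepsilon$, which is finite. Cycles therefore occur at rate
$$\nu=\varepsilon/E[L]\le\lambda\varepsilon,\tag{4}$$
and $E[1-B]=\varepsilon$.

### 5.4 Lemma 3: $\Delta^\pi$, $E[Z]$ and $E[H]$

**Lemma 3.** *Every model in $\mathrm{WC}(n,b)$ satisfies $E[Z]\le E[W(1-B)]/\varepsilon$. If it is in $\mathrm{WCFS}(n,b)$ and $E[Z]<\infty$, then*
$$0\le\Delta^\pi-\big(E[Z]-E[H]\big)\le nE[S]/b.$$

*Proof.* Dynkin's formula for $W^2$ gives
$$0\le E[W(t)^2]=E\int_0^t\big(2W(1-B)-2\varepsilon W+\lambda E[S^2]\big)\,du.$$
Every term is integrable, because $W(u)$ is at most the work that has arrived by time $t$. Move the negative term to the left, divide by $2\varepsilon t$, and let $t\to\infty$. Since $E[W^1]=\lambda E[S^2]/(2\varepsilon)$, the first claim follows.

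Work is completed at rate 1 while a job waits to enter the front, and only earlier jobs receive it. So $T_Q$ is the work found on arrival minus $H$, and $E[T_Q]=E[W]-E[H]$ by PASTA. The middle expression in the lemma is thus $E[T_F]$. The front holds at most $nB/b$ jobs, so Little's law gives $\lambda E[T_F]\le n\rho/b$. ∎

### 5.5 Lemma 4: Bounding $E[Z]$

Let $r$ range over $1,2,4,\dots$, and let $Y$ be the largest remaining size. Call a cycle an *$r$-cycle* if at some time in it $N\le n-1$ and $r<Y\le2r$. Let $\tau_r$ be the first such time, and let $e_r$ be the long-run rate of $r$-cycles.

**Lemma 4.** *For every model in $\mathrm{WC}(n,b)$,*
$$E[Z]\le n-1+\frac{4(n-1)K}{\varepsilon}\sum_r r^2e_r,\qquad e_r\le C\min\big\{\varepsilon\sqrt{\bar F(r)},\ \bar F(r)\big\}.$$

*Proof.* If $B<1$, then $N\le n-1$ and $W\le(n-1)Y$. Within a cycle, all capacity wasted while $r<Y\le2r$ is wasted after $\tau_r$. Lemma 2 therefore gives $E[1-B;\,r<Y\le2r]\le2rKe_r$. Hence
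$$E[W(1-B)]\le(n-1)\Big(\varepsilon+\sum_r4Kr^2e_r\Big),$$
and Lemma 3 gives the first bound.

Each $r$-cycle contains a busy period with a job larger than $r$. So $e_r\le\lambda\varepsilon\,p(\{S>r\})$, and Lemma 1(a) gives the second bound. ∎

Since $\sum_r r^2\bar F(r)<\infty$, it follows even without (T1) that
$$E[W]\le w(\rho)<\infty,\tag{5}$$
for a function $w$ common to all models in $\mathrm{WC}(n,b)$.

### 5.6 Lemma 5: Bounding $E[Z]-E[H]$

Define
$$g(x,u)=x^2\min\{\sqrt u,\ u\sqrt{x/\varepsilon},\ u/\varepsilon\}.$$
This function is increasing in both arguments and subadditive in $u$. Because $\bar F$ is monotone, $1+\sum_r g(r,\bar F(r))$ is within constant factors of $\Lambda_T$.

**Lemma 5.** *Assume (T1) and $\rho\ge1/2$. For every model in $\mathrm{WCFS}(n,b)$,*
$$E[Z]-E[H]\le n-1+C\sum_r g(r,\bar F(r)).$$

*Proof.* Under (T1), $K$ can be chosen independently of $\rho$. In an $r$-cycle, let $i$ be a job of largest remaining size at $\tau_r$, and let $a_i$ be its arrival time. Put
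$$m=m_r=\lceil8(n-1)K\lambda r/\varepsilon\rceil.$$
Call the $r$-cycle *slow* if at least $m$ jobs arrive in $(a_i,\tau_r]$, and *fast* otherwise. Write $e_r=e_r^{\rm slow}+e_r^{\rm fast}$.

**Slow cycles.** Since $N(\tau_r)<n$, every job arriving in $(a_i,\tau_r]$ has entered the front by $\tau_r$. It did so while job $i$ had remaining size above $r$, so it has $H>r$. Therefore $\lambda P(H>r)\ge m_re_r^{\rm slow}$. Using $H\ge\frac12\sum_r r\mathbf 1\{H>r\}$, we get
$$E[H]\ge\frac{4(n-1)K}{\varepsilon}\sum_r r^2e_r^{\rm slow}.$$
This cancels the contribution of the slow cycles in Lemma 4.

**Fast cycles.** Here $\tau_r<a_{i+m}$ and $W^1(\tau_r)\le W(\tau_r)\le2nr$. Hence
$$S_i>r,\qquad W^1(a_i-)\le2nr+U_i,\tag{6}$$
where
$$U_i=\max_{1\le k\le m}\big(a_{i+k}-a_i-S_{i+1}-\dots-S_{i+k-1}\big).$$
So $e_r^{\rm fast}$ is at most $\lambda$ times the probability that a typical job satisfies (6).

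For a typical job, $S_i$, $W^1(a_i-)$ and $U_i$ are independent. The $k$th term in $U_i$ has mean $k\varepsilon/\lambda+E[S]$. Doob's inequality for the centered terms gives
$$E[U_i]\le C(\varepsilon m+\sqrt m)\le C\big(r+\sqrt{r/\varepsilon}\big).$$

Let $F_e$ be the equilibrium distribution of $S$. The Pollaczek–Khinchine formula and the linear growth of renewal functions give
$$P(W^1\le y)=\varepsilon\sum_{k\ge0}\rho^kF_e^{*k}(y)\le C\varepsilon(1+y).$$
The second event in (6) thus has probability at most $C(\varepsilon r+\sqrt{\varepsilon r})$, and also at most 1. Therefore
$$e_r^{\rm fast}\le C\bar F(r)\min\{1,\sqrt{\varepsilon r}\}.$$
Together with the bound on $e_r$ in Lemma 4, this yields $r^2e_r^{\rm fast}/\varepsilon\le Cg(r,\bar F(r))$. ∎

### 5.7 Lemma 6: $E[Z]$ in a shield model

**Lemma 6.** *Let $\rho\ge1/2$. A shield model with $\sum_{j\in J}2^j\sqrt{f_j}\le\sigma$ satisfies*
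$$E[Z]\ge c\sum_{j\in J}\frac{4^jf_j}{\varepsilon+\sqrt{q_j+f_j}},$$
*where $c$ may also depend on $\sigma$.*

*Proof.* Let $Z_1$ be the value of $Z$ at the end of a cycle's first busy period.

**Step 1: Reduction to $Z_1$.** The process $Z$ does not decrease during a busy period, and the length of that period is independent of the value of $Z$ at its start. Hence
$$E[Z]\ge\big(1+\lambda E[S]/\varepsilon\big)E[Z;W^1=0]=E[Z;W^1=0]/\varepsilon.$$
In each cycle, $Z$ must fall from $Z_1$ to 0 during idle time, at rate at most 1. So $E[Z;W^1=0]\ge\nu E[Z_1^2]/2$. By (4),
$$E[Z]\ge\frac{E[Z_1^2]}{2E[L]}.\tag{7}$$

**Step 2: Bounding $E[L]$.** For a busy period, let $\tilde M$ be the largest size among its first job and its jobs of positive rank. By Lemma 1(a),
$$E[\tilde M]\le E[S]+s_0+\sum_{j\in J}2^{j+1}p(D_j)\le C(1+\sigma).$$

During a busy period, $Z$ increases only while the record holder is alone, and $Z$ is then at most that job's remaining size. If the job arrived before the busy period, its remaining size is at most the initial value of $Z$. Otherwise it is at most $\tilde M$. So a busy period takes $Z$ to at most $\max(Z,\tilde M)$.

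In idle time, $Z$ falls at rate at least $b$ until the cycle ends. Applying (3) with marks $\tilde M$ gives
$$E[L]\le\frac1\lambda+\frac{E[\tilde M]}{b}e^{\lambda E[\tilde M]/b},$$
which is bounded in terms of $\sigma$.

**Step 3: Bounding $Z_1$.** For $j\in J$, let $E_j$ be the event that the first busy period contains a job from $D_j$ and none from $A_j$. On $E_j$, its last record holder lies in $D_{j'}$ for some $j'\ge j$, and so has size above $2^j$.

Suppose this job is alone for time $t$ during the busy period. Counting wasted capacity gives $Z_1\ge(1-b)t$. Counting the job's remaining size gives $Z_1\ge2^j-bt$. Averaging these with weights $b$ and $1-b$ gives $Z_1\ge(1-b)2^j$. Summing a geometric series,
$$Z_1^2\ge\tfrac34(1-b)^2\sum_{j\in J}4^j\mathbf 1_{E_j}.$$
Finally, $P(E_j)=p(A_j\cup D_j)-p(A_j)$. Apply Lemma 1(b) with $x=2^j$ and substitute into (7). ∎

### 5.8 Lemma 7: $E[H]$ in a shield model

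**Lemma 7.** *A shield model with all $q_j>0$ satisfies, for every $\ell$,*
$$E[H]\le C+C\sum_{j\in J,\ j<\ell}\frac{\varepsilon\,2^jf_j}{q_j\sqrt{q_j+f_j}}+\eta(\rho,\ell).$$
*Here $\eta$ does not depend on $J$ or $(q_j)$, and $\eta(\rho,\ell)\to0$ as $\ell\to\infty$ for each $\rho$.*

*Proof.* We split the right side of (1) according to the record holder's type.

While a job holds the record, the other work plus $1/b$ times its own remaining size drains at rate 1. So a job of size $s$ that finds work $y$ holds the record for expected time at most $(y+s/b)/\varepsilon$.

- **Shields** contribute at most $s_0$.
- **Rank 0.** Such a record holder is the first job of its cycle. By (4), these contribute at most $\nu E[S^2]/(b\varepsilon)\le C$.
- **$D_j$ with $j\ge\ell$.** By (5) and PASTA, these contribute in total at most
$$\eta(\rho,\ell):=\frac\lambda\varepsilon E\big[S\,(w(\rho)+S/b);\,S>2^\ell\big].$$
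- **$D_j$ with $j<\ell$.** Such a job takes the record only if it is the first job from $A_j\cup D_j$ in its busy period. It loses the record no later than the next arrival from $A_j$. Its contribution is at most
$$2^{j+1}\cdot\lambda\varepsilon\,p(A_j\cup D_j)\frac{f_j}{q_j+f_j}\cdot\frac1{\lambda q_j}.$$

Lemma 1(a) gives $p(A_j\cup D_j)\le C\sqrt{q_j+f_j}$, which completes the proof. ∎

### 5.9 Proofs of the theorems

For increasing concave $\phi$ with $\phi(0)=0$, subadditivity and $\bar F(2^j)=\sum_{i\ge j}f_i$ give
$$\sum_{j\ge j_0}4^j\phi(\bar F(2^j))\le\frac43\sum_{j\ge j_0}4^j\phi(f_j).\tag{8}$$
Also, (T1) implies $\sum_{j\ge j_0}2^j\sqrt{f_j}\le C$. Under (T1), Lemma 6 thus holds with one constant for all shield models.

**Proof of Theorem 3.** Under (T1), $K$ is bounded. The upper bound follows from Lemma 4 by comparing the dyadic sum with $\Lambda_W$.

For the lower bound, take $J=\{j\ge j_0\}$ and $q_j=0$. Apply Lemma 6, and then (8) with $\phi(u)=\min\{\sqrt u,u/\varepsilon\}$. ∎

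**Proof of Theorem 2.** The upper bound follows from Lemmas 3 and 5.

For the lower bound, fix $\kappa\ge1$ and take
$$J=\{j\ge j_0:\ 2^j\le1/(\kappa\varepsilon)\},\qquad q_j=\kappa\varepsilon2^{-j}.$$
Then $\varepsilon^2\le q_j\le4^{-j}$. Put
$$\Sigma=\sum_{j\in J}\frac{4^jf_j}{\sqrt{q_j+f_j}}.$$
Lemma 6 gives $E[Z]\ge c\Sigma$. Lemma 7, with $\ell\to\infty$, gives $E[H]\le C+C\Sigma/\kappa$. These constants do not depend on $\kappa$. Fixing $\kappa$ large enough, Lemma 3 yields
$$\Delta^\pi\ge c\Sigma-C\ge c\sum_{j\in J}g(2^j,f_j)-C.\tag{9}$$

It remains to compare this sum with $\Lambda_T$. Write $g_j=g(2^j,\bar F(2^j))$. By (T2), there is an $m$ with $\bar F(2^{j+m})\le\bar F(2^j)/2$ for all $j\ge j_0$. Hence $\bar F(2^j)\le2(f_j+\dots+f_{j+m-1})$.

Let $j^*=\max J-m+1$, taking $\varepsilon$ small enough that $j^*\ge j_0$. Monotonicity and subadditivity of $g$ give
$$\sum_{j=j_0}^{j^*}g_j\le2m\sum_{j\in J}g(2^j,f_j).$$
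For the remaining terms, (T2) gives
$$\sum_{j>j^*}g_j\le\frac1\varepsilon\sum_{j>j^*}4^j\bar F(2^j)\le\frac C\varepsilon4^{j^*}\bar F(2^{j^*})\le Cg_{j^*}.$$
The last step uses $2^{j^*}\ge c/\varepsilon$ and its consequence $\bar F(2^{j^*})\le C\varepsilon^2$.

Thus (9) gives $\Delta^\pi\ge c\Lambda_T-C$ for small $\varepsilon$. This proves the claim when $\Lambda_T$ exceeds a large enough constant, since that also forces $\varepsilon$ to be small. Otherwise, use the M/G/1/FCFS, which is in $\mathrm{WCFS}(n,b)$ and has $\Delta=E[S]$. ∎

**Proof of Theorem 1.** If the integral is finite, then (T1) holds and $\Lambda_W$ is bounded. Part 1 follows from Theorem 3 and Lemma 3.

Now suppose the integral is infinite. Put $u_j=2^j\sqrt{f_j}$. Then $u_j\to0$ because $E[S^2]<\infty$, and $\sum_j2^ju_j=\infty$ by (8).

For any $k$ and $\ell$, there is a finite set $J'$ of indices $j\ge\ell$, all with $f_j>0$, such that
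$$\sum_{j\in J'}u_j\le2^{-k},\qquad\sum_{j\in J'}2^ju_j\ge k.\tag{10}$$
If $\sum_ju_j<\infty$, take a long enough block starting far enough out. If not, start far enough out that $u_j\le2^{-k-1}$ and $2^{j-k-1}\ge k$ from there on, and stop when the sum of the $u_j$ first exceeds $2^{-k-1}$. In both cases, discard indices with $f_j=0$.

Starting from $\ell_1=j_0$, make the following choices for $k=1,2,\dots$:

1. Choose $J_k$ satisfying (10) with $\ell=\ell_k$.
2. Give all $q_j$, $j\in J_k$, one positive value $q^{(k)}$. Take it at most every earlier value, and at most $\min_{j\in J_k}\min(f_j,4^{-j})$.
3. Choose $\varepsilon_k\le\min\{1/(k+1),\sqrt{q^{(k)}}\}$ so small that the sum in Lemma 7 over $J_1\cup\dots\cup J_k$ is at most 1. Put $\rho_k=1-\varepsilon_k$.
4. Choose $\ell_{k+1}>\max J_k$ with $\eta(\rho_k,\ell_{k+1})\le1$.

Let $\pi$ be the shield model with $J=\bigcup_kJ_k$. It satisfies the hypothesis of Lemma 6 with $\sigma=1$.

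At load $\rho_k$, every $j\in J_k$ has $\varepsilon_k+\sqrt{q_j+f_j}\le3\sqrt{f_j}$. Lemma 6 and (10) then give $E[Z]\ge ck$. Lemma 7 with $\ell=\ell_{k+1}$ gives $E[H]\le C$. By Lemma 3, $\Delta^\pi(\rho_k)\ge ck-C\to\infty$. ∎

## 6 Comparison: Response Time and Work

Suppose $\bar F(x)$ is asymptotic to a positive multiple of $x^{-\alpha}$, with $\alpha>2$. Then (T2) holds.

In $\Lambda_T$, the minimum passes from the first term to the second at $x$ of order $\varepsilon^{-1/(\alpha-1)}$, and to the third at $x=1/\varepsilon$. In $\Lambda_W$, it changes at $x$ of order $\varepsilon^{-2/\alpha}$. Integrating gives the following orders as $\varepsilon\to0$.

| Tail index | Worst-case $\Delta^\pi$ | Worst-case $E[Z]$ |
|---|---|---|
| $\alpha>4$ | bounded | bounded |
| $\alpha=4$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| $5/2<\alpha<4$ | $\varepsilon^{-(4-\alpha)/(2\alpha-2)}$ | $\varepsilon^{-(4-\alpha)/\alpha}$ |
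| $\alpha=5/2$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ | $\varepsilon^{-3/5}$ |
| $2<\alpha<5/2$ | $\varepsilon^{-(3-\alpha)}$ | $\varepsilon^{-(4-\alpha)/\alpha}$ |

The case $\alpha=3$ is the example given in [1] of a distribution outside that paper's assumption. Its worst-case loss has order $\varepsilon^{-1/4}$, while its worst-case excess work has order $\varepsilon^{-1/3}$. Bounding queueing time by work therefore cannot give the sharp rate.

The threshold in Theorem 1 lies just above the fourth moment. By (8), it is equivalent to $\sum_j4^j\sqrt{f_j}<\infty$. This implies $E[S^4]<\infty$, and by Cauchy–Schwarz it follows from $E[S^4\log^{1+\delta}(2+S)]<\infty$ for any $\delta>0$. A tail $\bar F(x)\sim x^{-4}(\log x)^{-2}$ has a finite fourth moment, yet admits a WCFS model with unbounded loss.

## 7 Conclusion

Among finite-variance job sizes, every WCFS model stays below the M/G/1/FCFS plus a constant exactly when $\int x\sqrt{\bar F(x)}\,dx$ is finite. This covers lognormal, Weibull and sufficiently light Pareto sizes, whatever the scheduler knows about them. Beyond the threshold, a static priority rule on two jobs has unbounded loss. Under (T2), such rules, tuned to the load, are the worst possible up to constant factors.

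Three limitations remain. Our results concern only how far above the M/G/1/FCFS a model can lie. The constant $K$ in Lemma 2 grows very quickly with $n$, and we have not optimized it. Finally, shield models use a speed-scaling server and know large sizes to within a factor of two. We have not shown that the lower bounds are attained by size-blind policies or within the M/G/k itself.
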